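\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}
\DeclareMathOperator{\dom}{dom}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{A faster strategy and lower bounds for the uncrossing game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the uncrossing game for a skew-supermodular function,
Red tries to make a family of $m$ bi-partitions of an $n$-element set laminar,
while Blue restores one of the two members removed by each uncrossing.
Hirai proved that Red can win in $O(n^3m)$ iterations.
We give a strategy that wins within $n^2m$ iterations,
and within $O(\nu nm)$ iterations if the effective domain of the function
has at most $\nu$ pairwise disjoint sets.
The strategy is online. We prove that no online strategy improves on $n^2m$
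by more than a constant factor, even for odd cuts.
For arbitrary strategies we prove a lower bound of $\Omega(nm/\log(nm))$.
Dual solutions of cut-covering linear programs can accordingly be uncrossed in fewer steps.
\end{abstract}

\section{Introduction}
Throughout, $V$ is a set of $n \geq 4$ elements,
and ${\cal S}(V)$ is the set of its bi-partitions into two nonempty {\em sides}.
We name a bi-partition by either of its sides.
We say that $X$ {\em splits} $U \subseteq V$ if both sides of $X$ meet $U$,
and that $X$ and $Y$ {\em cross} if $X$ splits both sides of $Y$.
A family in which no two members cross is {\em laminar}.
Given $f:{\cal S}(V) \to \RR \cup \{-\infty\}$ and crossing $X,Y$, we call a pair
\[
(X',Y') \in \{(X \cap Y, X \cup Y),\ (X \setminus Y, Y \setminus X)\}
\]
{\em admissible} if $f(X)+f(Y) \leq f(X')+f(Y')$.
The function $f$ is {\em skew-supermodular} if all crossing $X,Y$ have an admissible pair.
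Put $\dom f := \{X \mid f(X) > -\infty\}$.
Such a function defines a game between {\em Red} and {\em Blue}.
\begin{description}
\item[Uncrossing game for $f$]
\item[Input:] ${\cal F} \subseteq \dom f$ with $m$ members.
\item[Step 1:] The game stops, with a win for Red, if ${\cal F}$ is laminar.
\item[Step 2:] Red removes two crossing members $X,Y$ from ${\cal F}$,
and adds an admissible pair for them.
\item[Step 3:] Blue puts either $X$ or $Y$ back, and the next iteration begins at Step 1.
\end{description}
The family stays inside $\dom f$. Red has access to $f$ through an evaluation oracle.

The first game of this kind is due to Hurkens, Lov\'asz, Schrijver and Tardos~\cite{HLST}.
There Red makes a chain by taking intersections and unions, and $O(nm)$ iterations suffice.
Karzanov~\cite{Kar96} treated {\em cross-closed} families,
which in our terms are the domains of $\{0,-\infty\}$-valued skew-supermodular functions,
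and obtained the bound $O(n^4m)$; see \cite{STV} for a recent use of his algorithm.
An example is the family of {\em $T$-cuts} $\{X \mid |X \cap T| \mbox{ is odd}\}$
for a nonempty set $T$ of even size. The case $|T|=2$ is the game of \cite{HLST}.
Hirai~\cite{Hirai} introduced the game for skew-supermodular $f:{\cal S}(V) \to \RR_+$
and proved the bound $O(n^3m)$, which to our knowledge has not been improved.
We allow the value $-\infty$ in order to cover all three games,
since the $\{0,1\}$-indicator of a cross-closed family need not be skew-supermodular
(consider a family with one member).

Call a strategy for Red {\em online} if it works under the following restriction:
the members of the input are added one at a time to an initially empty family,
and Red must make the family laminar before seeing the next one.
The scheme of \cite{Kar96}, which \cite{Hirai} follows,
absorbs the members one by one in an arbitrary order, and so can be run online.
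Let $\nu \leq n$ be the largest number of pairwise disjoint sets
that are sides of members of $\dom f$.
Our main result is as follows.

\begin{Thm}\label{thm:main}
For any skew-supermodular $f$, Red has a polynomial time online strategy
that wins on every input of size $m$ within
\[
\min\{n,\ 2\nu+6\}\cdot nm
\]
iterations.
If $m \geq n$ and Red need not play online,
then $O(n^2m/\log_n m)$ iterations also suffice.
\end{Thm}

Thus Hirai's bound drops by a factor of $n$, and Karzanov's by a factor of $n^2$.
For $T$-cuts the bound is $O(|T|nm)$, which contains the bound of \cite{HLST}.
The second result says that the order $n^2m$ is exact for online strategies.

\begin{Thm}\label{thm:online}
Let $n$ be even, $f(X) := |X| \bmod 2$, $h := \lfloor (n-4)/24 \rfloor$,
and $\log_2 n \leq m \leq 4^h$.
Against any online strategy for Red, there is a sequence of $m$ distinct bi-partitions
on which Blue can force at least
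$h^2 \lfloor (m-\log_2 n)/2 \rfloor$ iterations.
For $m \geq 2\log_2 n$ this is $\Omega(n^2m)$.
\end{Thm}

A weaker bound holds with no restriction on the strategy.

\begin{Prop}\label{prop:count}
Suppose that $n \geq 16$, $|\dom f| \geq 2^{n-2}$, and $8\log_2 n \leq m \leq 2^{n/2}$.
Then there is an input of size $m$ on which every play lasts at least
$nm/(32\log_2(2nm))$ iterations.
\end{Prop}

This applies to every real-valued $f$ and to $T$-cuts.
Hence, for $T$-cuts with $|T|$ fixed and $m$ in this range,
Theorem~\ref{thm:main} is optimal among all strategies up to a factor of $O(\log(nm))$.
For general $f$ and strategies that are not online,
the gap between Theorem~\ref{thm:main} and Proposition~\ref{prop:count} remains open.

Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}.
It uses Karzanov's reduction to the case of one set crossing a chain~\cite{Kar96}.
The differences of $f$ by which Red is guided along the chain
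are implicit in a telescoping sum of Hirai~\cite[Section 2]{Hirai}.
The new ingredient is a strategy for this case
whose length depends only on the number of chain members destroyed.
This lets us amortize over successive chains.
Section~\ref{sec:lower} proves the two lower bounds,
and Section~\ref{sec:implications} turns to cut-covering linear programs.

\section{Proof}\label{sec:proof}
We use the following standard fact.
\begin{itemize}
\item[(U)] If $X,Y$ cross and $Z$ crosses neither,
then $Z$ crosses none of $X \cap Y$, $X \cup Y$, $X \setminus Y$, $Y \setminus X$.
\end{itemize}
Indeed, a side of $Z$ lies in a side of $X$, and a side of $Z$ lies in a side of $Y$.
These two sides of $X$ and $Y$ do not cover $V$, so the same side of $Z$ lies in both.
It is then split by none of the four sets.

It is convenient to let Red work on a {\em list} of members of $\dom f$
that contains ${\cal F}$, possibly with repetitions and additional entries.
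In a {\em move}, Red picks two crossing entries and appends an admissible pair,
and one of the two entries is deleted.
If both belong to ${\cal F}$, the move is an iteration of the game,
and the deleted entry is one that Blue did not put back.
Otherwise nothing is played, and the deleted entry is one that is not in ${\cal F}$.
In both cases the list still contains ${\cal F}$;
this remains true if Blue may put back neither set.
So it suffices to bound the number of moves needed to make the list laminar,
whichever entry is deleted in each move.
Repetitions may be dropped at any time.

\paragraph{1.}
We begin with one set crossing a chain.
Let $C$ be the disjoint union of nonempty sets $P$ and $Q$, let
\[
\emptyset = W_0 \subsetneq W_1 \subsetneq \cdots \subsetneq W_{k+1} = V \setminus C,
\]
and put $D_j := P \cup W_j$. Thus $D_0 = P$ and $D_{k+1} = V \setminus Q$.

\begin{Lem}\label{lem:chain}
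Suppose that $C,D_1,\ldots,D_k \in \dom f$.
Red can make the list $C,D_1,\ldots,D_k$ laminar in at most $2r+2$ moves,
where $r$ is the number of $D_1,\ldots,D_k$ deleted in the course of these moves.
Every entry of the final list that splits $C$ is $D_0$, $D_{k+1}$,
or one of the $k-r$ undeleted sets $D_j$.
\end{Lem}

\begin{proof}
For $0 \leq p < q \leq k+1$, call $I_{p,q} := W_q \setminus W_p$
the {\em interval} with ends $p,q$, and write $R_p := I_{p,k+1}$.
As a bi-partition, $C$ is $R_0$.
The interval $I_{p,q}$ crosses $D_j$ if and only if $p<j<q$.
Two intervals are nested or disjoint unless each has an end
strictly between the ends of the other.
For $p<j \leq k$, the two candidate pairs for $R_p$ and $D_j$ are
\[
(R_p \setminus D_j,\ D_j \setminus R_p) = (R_j, D_p), \qquad
(R_p \cap D_j,\ R_p \cup D_j) = (I_{p,j}, D_{k+1}).
\]
Define
\[
g(j) := f(R_j) - f(D_j) \in \RR \cup \{\pm\infty\} \quad (j=0,1,\ldots,k).
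\]
This makes sense, since $f(R_0), f(D_1),\ldots,f(D_k)$ are finite.
Suppose that $R_p \in \dom f$.
Then $(R_j,D_p)$ is admissible if and only if $g(j) \geq g(p)$;
if $f(R_j)$ or $f(D_p)$ is $-\infty$, both conditions fail.
By skew-supermodularity,
\begin{equation}\label{eqn:rule}
\begin{array}{ll}
(R_j,D_p) \mbox{ is admissible} & \mbox{if } g(j) \geq g(p),\\
(I_{p,j},D_{k+1}) \mbox{ is admissible} & \mbox{if } g(j) < g(p).
\end{array}
\end{equation}

Call $j \in \{1,\ldots,k\}$ {\em live} if $D_j$ has not been deleted.
As long as $R_0$ is in the list and a live index exists, Red performs the following {\em phase}.
Among $0$ and the live indices, let $p$ be the largest one at which $g$ is maximum.
\begin{itemize}
\item[(a)] If $p>0$, she picks $R_0, D_p$ and appends $R_p, D_0$.
\item[(b)] While $R_p$ is in the list and some live index exceeds $p$,
she takes the smallest such index $j$, picks $R_p, D_j$, and appends $I_{p,j}, D_{k+1}$.
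\end{itemize}
These moves are legal by (\ref{eqn:rule}) and the choice of $p$.
Each phase has at least one move.
Only intervals, $D_0$ and $D_{k+1}$ are appended, which gives the last assertion of the lemma.
None of $R_0,D_1,\ldots,D_k$ is ever appended.

At most $r+1$ moves delete one of $R_0,D_1,\ldots,D_k$,
and all moves of type (a) are among them.
Every other move deletes an entry $R_p$ that was appended by a move of type (a).
Hence there are at most $2(r+1)$ moves.

We claim that between phases no interval in the list, except possibly $R_0$,
crosses another entry. Assume this at the start of a phase.
The intervals appended in the phase share the left end $p$, so they are nested,
and they lie in $R_0$.
Each of their ends is $0$, $k+1$, or an index that was live at the start of the phase.
By assumption, no such index is strictly between the ends of an older interval other than $R_0$.
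So the new intervals cross no interval.
Moreover, no live index is strictly between the ends of $I_{p,j}$, by the choice of $j$.
The same holds for $R_p$ if it is still present when (b) ends.
This proves the claim.
After the last phase $R_0$ is absent or no index is live, so the list is laminar.
\end{proof}

\paragraph{2.}
Next we add one member to a laminar family ${\cal C} \subseteq \dom f$.
A bi-partition with a one-element side crosses nothing, so we ignore such members of ${\cal C}$.
Fix an element of $V$, and represent each remaining member by the side that avoids it.
These sets are pairwise nested or disjoint, and their number $N$ is at most $n-3$.
Let $\ell$ be the number of inclusion-minimal ones.

\begin{Lem}\label{lem:insert}
For any $X \in \dom f$, Red can make the list consisting of ${\cal C}$ and $X$ laminar
in at most $\min\{n, 2\ell+6\}\cdot n$ moves.
\end{Lem}

\begin{proof}
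Number the sets as $C_1,\ldots,C_N$ in a depth-first preorder of their inclusion forest.
Then each set preceding $C_i$ contains $C_i$ or is disjoint from it.
Cutting the sequence after each minimal set divides it into $\ell$ {\em runs},
each of which is a decreasing chain.

Put ${\cal D}_0 := \{X\}$. For $i=1,\ldots,N$, Red plays on the entries
of ${\cal D}_{i-1}$ and $C_i$ only,
and turns them into a laminar list ${\cal D}_i$ without repetitions, as follows.
The members of ${\cal D}_{i-1}$ belong to the Boolean algebra generated by $X,C_1,\ldots,C_{i-1}$.
Hence they split neither $P := C_i \cap X$ nor $Q := C_i \setminus X$.
A member that splits $C_i$ therefore has a side $D$ with $D \cap C_i = P$,
and it crosses $C_i$ unless $D = P$ or $D = V \setminus Q$.

Let $k_i$ be the number of members of ${\cal D}_{i-1}$ that cross $C_i$.
If $k_i=0$, no move is needed, and we put $r_i := 0$.
Otherwise $P$ and $Q$ are nonempty.
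The sides $D$ of these $k_i$ members contain $P$, avoid $Q$, and do not cross each other.
So they form a chain as in Lemma~\ref{lem:chain}; in particular $k_i \leq n-3$.
Red applies that lemma. Let $r_i$ be the resulting value of $r$.
By (U), the other members of ${\cal D}_{i-1}$ cross none of the sets appended.
Thus ${\cal D}_i$ is laminar, and it is reached in at most $2r_i+2$ moves.

In either case at most $k_i-r_i+2$ members of ${\cal D}_i$ split $C_i$.
If $C_{i+1} \subset C_i$, then any set crossing $C_{i+1}$ splits $C_i$, and so
\begin{equation}\label{eqn:amortize}
r_i \leq k_i - k_{i+1} + 2.
\end{equation}
Consider a run $C_a \supset \cdots \supset C_b$ of $L$ sets.
Summing (\ref{eqn:amortize}) for $a \leq i<b$ and using $r_b \leq k_b$, we get
$r_a+\cdots+r_b \leq k_a + 2(L-1)$.
The run therefore takes at most $2(n-3)+4(L-1)+2L = 2n-10+6L$ moves.
The total over all runs is at most
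\[
(2n-10)\ell + 6(n-3) \leq (2\ell+6)n.
\]
Since $\ell \leq (n-1)/2$, the left-hand side is also at most $n^2-13$ for $n \geq 5$,
and it is at most $6$ for $n=4$.
\end{proof}

\paragraph{3.}
Red now applies Lemma~\ref{lem:insert} to each member of the input as it arrives.
The minimal sets are pairwise disjoint, so $\ell \leq \nu$ every time.
One application takes polynomial time and $O(n^2)$ evaluations of $f$.
This proves the first assertion of Theorem~\ref{thm:main}.

For the second, put $\sigma := \lfloor \log_n m \rfloor$, so that $1 \leq \sigma \leq n$.
After each application of Lemma~\ref{lem:insert}, Red takes out of the laminar family
all members with a side of size less than $\sigma$, and leaves them for later.
Then $\ell \leq n/\sigma$ in each of the $m$ applications.
At most $n^{\sigma-1} \leq m/n$ distinct bi-partitions are left for later.
Red inserts them at the end, with at most $n^2$ moves each.
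The total is at most $(2n/\sigma+7)nm \leq 9n^2m/\sigma$. \qed

\section{Lower bounds}\label{sec:lower}
In paragraphs 1--3 we prove Theorem~\ref{thm:online}, and use its notation.
All input sets will be odd, that is, of odd cardinality.
The parity function $f$ is skew-supermodular,
and for crossing odd sets $X,Y$ exactly one pair is admissible.
It is $(X \cap Y, X \cup Y)$ if $|X \cap Y|$ is odd,
and $(X \setminus Y, Y \setminus X)$ otherwise.
Its two sets are odd, and the two sets of the other pair are even.

Fix an online strategy for Red; we may assume that it always reaches a laminar family.
Since this strategy does not depend on future input,
we may let Blue choose each input set after seeing the current family ${\cal F}$.
Fix distinct $s,t \in V$. A {\em ladder} in ${\cal F}$ is a chain
\[
\{s\} = D_0 \subset D_1 \subset \cdots \subset D_k = V \setminus \{t\}
\]
such that $D_1,\ldots,D_{k-1} \in {\cal F}$
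and every {\em gap} $G_j := D_j \setminus D_{j-1}$ has two or four elements.
We show that, from a ladder, two input sets suffice for Blue
to force $h^2$ iterations and to obtain a ladder again.

By omitting members from the ladder,
we may assume that no two consecutive gaps both have size two.
If there are $q$ gaps of size four, then $n-2 \leq 4q+2(q+1)$, and so $q \geq 4h$.
Fix a set $J$ of $4h$ indices of such gaps,
and for each $j \in J$ choose a three-element set $C_j \subset G_j$.

\paragraph{1.}
The first input set puts these triples into the family.

\begin{Lem}\label{lem:triples}
There is an odd set $Y$, dividing $G_j$ into $C_j$ and $G_j \setminus C_j$ for each $j \in J$,
with the following property.
When $Y$ is added to ${\cal F}$, Blue can ensure that the resulting laminar family
contains $D_1,\ldots,D_{k-1}$ and all $C_j$ $(j \in J)$.
\end{Lem}

\begin{proof}
Say that an odd bi-partition {\em carries} $j \in J$ if it has a side $Z$ such that
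$Z \cap G_j = C_j$ and $|Z \cap D_{j-1}|$ is even.
We construct $Y$ carrying every $j \in J$
by distributing $s, G_1,\ldots,G_k,t$ between two sides, in this order.
For $j \in J$, exactly one side has an even number of elements in the odd set $D_{j-1}$.
We put $C_j$ on that side and $G_j \setminus C_j$ on the other.
The element $s$ and the other gaps are placed arbitrarily,
and $t$ is placed so that both sides are odd.

Blue maintains a partition of $\{1,\ldots,k\}$ into segments $(p,q] := \{p+1,\ldots,q\}$.
For each segment meeting $J$ he designates a member of ${\cal F}$
that splits neither $D_p$ nor $V \setminus D_q$ and carries every $j \in J \cap (p,q]$.
At first there is one segment, with designated set $Y$.
A designated set splits some gap of its own segment and no gap of another.
Hence the designated sets differ from each other and from the ladder members.
They do not cross each other either.
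Indeed, for segments $(p,q]$ and $(p',q']$ with $q \leq p'$,
the first set has a side in $D_q$ and the second has a side in $V \setminus D_{p'}$.

Blue puts back a ladder member if Red's pair contains one,
and otherwise a designated set if the pair contains one.
An update is needed only when Red picks the designated set $Z$ of some $(p,q]$
together with some $D_i$. They cross, so $p<i<q$.
For a side $U$ of $D_i$, put $Z^U := Z \cup U$ if $|Z \cap U|$ is odd,
and $Z^U := Z \setminus U$ otherwise.
Then $Z^U$ does not split $U$, and $Z \triangle Z^U$ is an even subset of $U$.
In particular $Z^U$ is odd, so it belongs to the admissible pair.
Blue divides the segment into $(p,i]$ and $(i,q]$.
He designates $Z^{V \setminus D_i}$ for the first and $Z^{D_i}$ for the second,
whenever the segment meets $J$.
The required properties persist,
because $Z^{V \setminus D_i}$ agrees with $Z$ on $D_i$,
and $Z^{D_i}$ differs from $Z$ only on an even subset of $D_i$.

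When ${\cal F}$ has become laminar, take $j \in J$
and the side $Z$ by which a designated set carries $j$.
It splits $G_j$ and crosses neither $D_{j-1}$ nor $D_j$.
So it splits neither of the odd sets $D_{j-1}$ and $V \setminus D_j$.
Now $|Z \cap D_{j-1}|$ is even, and so is $|Z \setminus D_j|$, since $|Z|$ and $|C_j|$ are odd.
Both must be zero, and $Z = C_j$.
\end{proof}

\paragraph{2.}
The second input set crosses all the triples.
Blue gives up some triples in order to multiply this set,
and then makes Red uncross each copy with many of the remaining triples.
Choose any partition of $J$ into $J^+$ and $J^-$ of size $2h$ each.
For $j \in J$ choose $a_j \in C_j$, and put
$E_j := C_j \setminus \{a_j\}$ and $A_j := G_j \setminus E_j$; both have two elements.
Define
\begin{equation}\label{eqn:X0}
X_0 := \{s\} \cup \bigcup_{j \in J^+} A_j \cup \bigcup_{j \in J^-} E_j.
\end{equation}

\begin{Lem}\label{lem:slow}
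Suppose that ${\cal F}$ contains $D_1,\ldots,D_{k-1}$ and all $C_j$ $(j \in J)$.
When $X_0$ is added to ${\cal F}$, Blue can ensure that Red needs at least $h^2$ iterations,
and that the resulting laminar family has a ladder.
\end{Lem}

\begin{proof}
The sets $A_j, E_j$ $(j \in J)$ and $G_j$ $(j \notin J)$ are called {\em blocks}.
Let $\Lambda$ consist of all sets obtained by adding $s$ to a union of blocks.
Call the members of $\Lambda$ and the triples $C_j$ {\em regular}.
The triples are disjoint and the blocks are even,
so there are two kinds of crossing regular pairs.
\begin{itemize}
\item[(i)] For crossing $D,D' \in \Lambda$, the admissible pair consists of
$D \cap D', D \cup D' \in \Lambda$.
\item[(ii)] A set $D \in \Lambda$ crosses $C_j$ if and only if
it contains exactly one of $A_j, E_j$.
The admissible pair then consists of $\{a_j\}$ and $D \triangle E_j \in \Lambda$.
\end{itemize}
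At any time certain regular members of ${\cal F}$ are {\em protected}.
Blue's reply to a pair of protected members is given below.
In all other cases he puts back a protected member if possible,
and otherwise a regular member if possible.

\medskip
{\em First stage.}
Blue maintains distinct {\em spent} indices $j_1,\ldots,j_p \in J$
and sets $X_1,\ldots,X_p \in {\cal F} \cap \Lambda$ with
\begin{equation}\label{eqn:triangular}
E_{j_i} \subseteq X_i \triangle X_0 \subseteq E_{j_1} \cup \cdots \cup E_{j_i}
\quad (i=1,\ldots,p).
\end{equation}
Initially $p=0$.
The protected members are $X_0,\ldots,X_p$, which are distinct by (\ref{eqn:triangular}),
and the triples with unspent index.
If Red picks $X_i$ and a protected $C_j$,
Blue puts back $X_i$, sets $j_{p+1} := j$ and $X_{p+1} := X_i \triangle E_j$, and increases $p$.
If Red picks $X_i$ and $X_{i'}$ with $0 \leq i<i'$, Blue puts back $X_i$.
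He redefines $X_{i'}$ as $X_i \cup X_{i'}$ if $j_{i'} \in J^+$,
and as $X_i \cap X_{i'}$ if $j_{i'} \in J^-$.
Both replies preserve (\ref{eqn:triangular}).

The stage ends as soon as $J^+$ or $J^-$ contains $h$ spent indices.
Red cannot win earlier, since $X_0$ crosses every triple.
We may assume that this happens for $J^+$.
The other case is the same after complementing the sets $X_i$
and exchanging $s$ with $t$ and $J^+$ with $J^-$.

\medskip
{\em Second stage.}
Keep the $h$ sets $X_i$ with $j_i \in J^+$,
and renumber them and their indices by $1,\ldots,h$, preserving the order.
Choose a set $K \subseteq J^-$ of $h$ unspent indices.
From now on the protected members are $X_1,\ldots,X_h$ and $C_j$ $(j \in K)$.
By (\ref{eqn:X0}) and (\ref{eqn:triangular}),
\begin{equation}\label{eqn:second}
E_{j_i} \subseteq X_i, \qquad
X_i \cap E_{j_{i'}} = \emptyset \ \ (i'>i), \qquad
X_i \cap A_j = \emptyset \ \ (j \in K).
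\end{equation}
Let $\Phi$ be the number of pairs $(i,j)$ with $j \in K$ and $E_j \subseteq X_i$.
At the start of the stage $\Phi = h^2$.

If Red picks $X_i$ and $X_{i'}$ with $i<i'$,
Blue puts back $X_i$ and redefines $X_{i'}$ as $X_i \cup X_{i'}$. This does not decrease $\Phi$.
If Red picks $X_i$ and $C_j$ with $j \in K$,
Blue puts back $C_j$ and redefines $X_i$ as $X_i \setminus E_j$. This decreases $\Phi$ by one.
Both replies preserve (\ref{eqn:second}), so the sets $X_i$ remain distinct.
No other iteration changes $\Phi$.
By (ii), $X_i$ crosses $C_j$ for every pair counted by $\Phi$.
Hence Red needs at least $h^2$ iterations.

\medskip
{\em The new ladder.}
Fix distinct blocks $B,B'$.
For $D \in \Lambda$, let $\psi(D) := 1$ if $D$ contains exactly one of $B,B'$.
Let $\psi(C_j) := 1$ if $E_j \in \{B,B'\}$.
Let $\psi$ be zero on all other regular sets.
For $D,D' \in \Lambda$ we have, modulo $2$,
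\[
\psi(D)+\psi(D') \equiv \psi(D \cap D')+\psi(D \cup D'), \qquad
\psi(D)+\psi(C_j) \equiv \psi(D \triangle E_j).
\]
Initially ${\cal F}$ has a regular member with $\psi=1$.
It is a ladder member if $B,B'$ lie in different gaps, and a triple otherwise.
A regular member leaves ${\cal F}$ only in an iteration of type (i) or (ii).
If it has $\psi=1$, then by the congruences
so does the member put back or one of the regular sets added.
Thus the final family also has a regular member with $\psi=1$.

The members of $\Lambda$ in the final family,
together with $\{s\}$ and $V \setminus \{t\}$, form a chain whose gaps are unions of blocks.
Call a block {\em attached} if it is $E_j$ for some $C_j$ in the final family.
By the preceding paragraph, of any two blocks in one gap at least one is attached.
By (ii) and laminarity, an attached block $E_j$ lies in the same gap as $A_j$,
which is not attached.
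So each gap is a single block or is $A_j \cup E_j$ for some $j$, and the chain is a ladder.
\end{proof}

\paragraph{3.}
It remains to obtain a first ladder.
Divide $V \setminus \{s,t\}$ into pairs numbered $0,1,\ldots,n/2-2$,
and put $d := \lceil \log_2 (n/2-1) \rceil \leq \log_2 n$.
For $b=1,\ldots,d$, the $b$-th input set consists of $s$
and the pairs whose number has $b$-th binary digit $1$.
Red can only form intersections and unions, and Blue replies arbitrarily.
The identity $1_X+1_Y = 1_{X \cap Y}+1_{X \cup Y}$ shows that
two pairs separated by a member of ${\cal F}$ stay separated by some member.
After these $d$ input sets, therefore, ${\cal F}$ is a chain separating any two pairs,
and it gives a ladder.

Blue then uses Lemmas~\ref{lem:triples} and \ref{lem:slow} alternately,
$\lfloor (m-d)/2 \rfloor$ times each,
and adds one more odd set if $m-d$ is odd.
The choices of the triples give $4^{4h}$ different bi-partitions $Y$.
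The choices of $J^+$ give $\binom{4h}{2h} \geq 4^h$ different bi-partitions $X_0$.
Since $m \leq 4^h$, each input set can be chosen to differ from all earlier ones.
This proves Theorem~\ref{thm:online}. \qed

\paragraph{4.}
We prove Proposition~\ref{prop:count} by reading a play backwards.
Let $\tau$ be the least number such that
every input of size $m$ has a play ending within $\tau$ iterations.
We may assume that $\tau \leq nm$.
For either candidate pair we have $X \triangle Y = X' \triangle Y'$.
So the bi-partition lost in an iteration is the symmetric difference
of three members of the next family.

Given such a play, write down a maximal laminar family containing the final family.
Then append the lost bi-partitions in reverse order.
Each appended entry is determined by three earlier entries,
and the input is a subset of the resulting sequence.
By repeating an entry, we may assume that exactly $\tau$ entries are appended.
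Maximal laminar families correspond to trees with leaf set $V$ and all inner degrees three.
There are $(2n-5)!! \leq (2n)^n$ of them, each with $2n-3$ members.
Hence the number of inputs is at most
\[
(2n)^n (2n+\tau)^{3\tau}\, 2^{2n+\tau} \leq (8n)^n (2nm)^{4\tau} \leq 2^{nm/4} (2nm)^{4\tau},
\]
where we used $m \geq 8\log_2 n$.
On the other hand, this number is at least
$(2^{n-2}/m)^m \geq 2^{m(n/2-2)} \geq 2^{3nm/8}$.
Therefore $4\tau\log_2(2nm) \geq nm/8$. \qed

\section{Implications}\label{sec:implications}
Karzanov~\cite{Kar96} and Hirai~\cite{Hirai} use the game
to uncross dual solutions of cut-covering linear programs.
We record what Theorem~\ref{thm:main} gives there.
Take a graph $(V,E)$ with costs $a:E \to \RR_+$
and a skew-supermodular requirement $f:{\cal S}(V) \to \RR_+$,
and write $\delta X$ for the set of edges between the two sides of $X$.
The dual of the problem of fractionally covering $f$ at minimum cost is
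\[
\max\Big\{ \sum_X \lambda(X) f(X) \ \Big|\ \lambda:{\cal S}(V) \to \RR_+,\
\sum_{X:\, e \in \delta X} \lambda(X) \leq a(e) \ \ (e \in E) \Big\}.
\]
An {\em uncrossing} of $\lambda$ takes crossing $X,Y$ in its support,
subtracts $\min\{\lambda(X),\lambda(Y)\}$ from both values,
and adds this amount on both sets of an admissible pair.
It keeps $\lambda$ feasible and does not lower the objective.

\begin{Thm}\label{thm:LP}
Let $\lambda$ be a feasible solution whose support has $m$ members.
\begin{itemize}
\item[(1)] The support can be made laminar by at most $n^2m$ uncrossings,
found in strongly polynomial time.
\item[(2)] Suppose that $f(X)=0$ whenever $X$ does not split a given set $T \subseteq V$.
Then $(2|T|+6)nm$ uncrossings suffice,
provided that $\lambda(X)$ may also be reset to zero for such $X$.
\end{itemize}
\end{Thm}

\begin{proof}
An uncrossing acts on the support as an iteration
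in which Blue puts back the set of larger value, or neither set in case of a tie.
Section~\ref{sec:proof} allows both replies, and (1) follows.

For (2), after each application of Lemma~\ref{lem:insert}
remove from the laminar family the members that do not split $T$,
and reset $\lambda$ to zero on them.
Feasibility and the objective are unaffected, and the list still contains the support.
In the next application each of the $\ell$ disjoint minimal sets meets $T$, so $\ell \leq |T|$.
\end{proof}

The strategy of \cite{Hirai} gives $O(n^3m)$ uncrossings in both cases.
The hypothesis of (2) holds for $T$-joins,
and for Steiner forest and survivable network problems with terminal set $T$.

\end{document}
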